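# Merging Truncated SVDs of Random Blocks: Relative Error for Every Merge Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic way to build a sketch from data is to split the rows of a matrix into blocks, keep the top $\ell$ singular directions of each block, and merge the results by the same rule. We determine how $\ell$ must grow with the number of rows $n$ for this to work under every merging schedule, when the rows are assigned at random.

For every matrix, and every merge tree fixed independently of the assignment, $\ell=(k/\epsilon^2)\exp(O(\sqrt{\ln n\ln\ln n}))$ gives a $(1+\epsilon)$-approximate rank-$k$ approximation in the Frobenius norm with probability $0.99$.

The dependence on $n$ is optimal up to the constant in the exponent. For infinitely many $n$, we construct a matrix and a tree of unbounded fan-in on which some $\ell\ge\exp(\Omega(\sqrt{\ln n\ln\ln n}))$ has approximation ratio at least $\ell$, with $k\le\ln\ell$. The lower bound assumes that ties are broken consistently with block-diagonal structure.

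## 1 Introduction

Sketching algorithms for low rank approximation replace $A\in\mathbb R^{n\times d}$ by a small matrix $SA$. The SCW algorithm then returns $\mathrm{SCW}(S,A)$, the best rank-$k$ approximation of $A$ in the row-space of $SA$ [17]. We write $A_k$ for the best rank-$k$ approximation without this restriction.

Indyk, Wagner and Woodruff [12] proposed to read $S$ off the data, by hashing the rows into random blocks and taking a left-singular vector of each. Their guarantee concerns a *sampled* singular vector. It gives additive error $\epsilon\|A\|_F^2$ with $\mathrm{poly}(k,1/\epsilon,\log n)$ rows.

The more natural rule is to keep the *top* singular vectors. One per block is not enough, since all blocks may return the same direction. If we keep $\ell$ per block, the stacked result must be compressed again. Repeating this gives a tree of truncated SVDs. The incremental SVD [4], the hierarchical SVD [13], and mixtures of the two all have this form.

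For an adversarial arrangement of the rows, the rule fails. After the rows $2e_1,\dots,2e_\ell$, any number of copies of $e_{\ell+1}$ can arrive one at a time and be discarded. We ask whether the random partition of [12] is enough to repair it, however the pieces are merged.

**Our results.** The random partition is enough, and it gives relative error for every matrix and every tree (Theorem 2.1). However, no bound of the form $\mathrm{poly}(k,1/\epsilon,\log n)$ holds for all trees. Small losses in subtrees can steer a later computation into discarding a much heavier direction, and this effect compounds (Theorem 2.2). The two theorems meet at
$$\exp\big(\Theta(\sqrt{\ln n\ln\ln n})\big).$$

As in [12], the guarantee concerns the matrix from which the sketch is computed. Unlike their sketching matrix, ours is generally dense. We claim optimality only for the dependence on $n$.

**Related work.** One layer of truncation is safe for any partition when $\ell=O(k/\epsilon)$ [8]. Adding up the layers gives $\ell=O(hk/\epsilon)$ for depth $h$, but the depth can be as large as $n-1$. The bounds of Iwen and Ong [13] also grow with the depth. Himpe, Leibner and Rave [11] allow arbitrary trees, but prescribe error tolerances at the nodes and let the ranks vary.

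For the incremental SVD, Desai, Ghashami and Phillips [6] report excellent accuracy on most data and failure on adversarial streams. Arora, Cotter and Srebro [2] show that it can get stuck on i.i.d. data when $\ell=k$. Eftekhari, Hauser and Grammenos [7] analyze a block version on Gaussian data, with a bound that grows polynomially in the number of blocks.

Frequent Directions [9] changes the rule by shrinking the retained singular values. It is a mergeable summary in the sense of [1], deterministically and with $\ell=O(k/\epsilon)$. Theorem 2.2 shows that random partitioning cannot give plain truncation a comparable guarantee.

## 2 Algorithm and Results

### 2.1 The Algorithm

A *merge tree* is a rooted tree with $n$ leaves, in which each internal node has two or more children. Let $|v|$ be the number of leaves below a node $v$. The tree is fixed first, and then the rows of $A$ are placed on its leaves by a uniformly random bijection. Hashing rows into blocks is a special case, after conditioning on the block sizes.

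The sketch of a leaf is its row. An internal node stacks the sketches of its children. If the stack has more than $\ell$ rows, the node multiplies it by the transpose of the matrix of its top $\ell$ left-singular vectors. Ties are broken by a fixed rule that depends only on the Gram matrix of the stack. The sketch at the root is $SA$, where $S$ has at most $\ell$ orthonormal rows.

### 2.2 Guarantees

**Theorem 2.1.** *There is a constant $C$ such that the following holds for all $n\ge3$, $k\ge1$, $\epsilon\in(0,1)$ and*
$$\ell\ge\frac{k}{\epsilon^2}\exp\big(C\sqrt{\ln n\ln\ln n}\big).$$
*For every $A\in\mathbb R^{n\times d}$ and every merge tree, with probability at least $0.99$, all rank-$k$ orthogonal projections $P$ satisfy*
$$0\le\|AP\|_F^2-\|SAP\|_F^2\le\epsilon\|A-A_k\|_F^2. \tag{1}$$
*In that event $\|A-\mathrm{SCW}(S,A)\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$. Projecting $A$ on the top $k$ right-singular vectors of $SA$ attains the same bound.*

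**Theorem 2.2.** *Suppose the tie-breaking rule preserves block-diagonal structure of Gram matrices. For every sufficiently large $\ell$ there are $k\le\ln\ell$, a matrix $A$ with*
$$n\le\exp\big(O(\ln^2\ell/\ln\ln\ell)\big)$$
*rows, and a merge tree, such that with probability at least $0.99$,*
$$\|A-\mathrm{SCW}(S,A)\|_F^2\ge\ell\cdot\|A-A_k\|_F^2>0 .$$

The bound on $n$ implies $\ln\ell=\Omega(\sqrt{\ln n\ln\ln n})$. Hence no sketch size of the form $\mathrm{poly}(k)\exp(o(\sqrt{\ln n\ln\ln n}))$ guarantees even a constant-factor approximation for all trees.

### 2.3 Proof Overview

For the upper bound, consider a chain of nodes that absorb small subtrees. The chain can repeatedly discard a direction only if its sketch currently misses that direction. New rows resemble old ones, so it loses mass no faster than it has on average in the past. A resolvent potential makes this precise. We deduce that the loss per row grows by a factor $O(\ln R)$ when the node size grows by a factor $R$, apart from an additive term polynomial in $R$. Balancing $(\ln R)^{\ln n/\ln R}$ against $R$ gives the theorem.

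For the lower bound, we show that such growth occurs. Suppose that we have trees that lose any prescribed direction of a small subspace. Mixing their outputs lets us control which direction a larger computation discards. We move that direction up a ladder of increasingly heavy ones. This multiplies the loss per row by $(\ln\ell)^{\Omega(1)}$, while the trees grow by only a factor $\mathrm{poly}(\ell)$.

## A Proof of Theorem 2.1

Let $a_1,\dots,a_n$ be the rows of $A$, written as column vectors, and let $T=\|A-A_k\|_F^2$. Working in the row-space, we may assume $d\le n$. Nothing is discarded if $T=0$ or $\ell\ge n$, so we may also assume that $T>0$ and that $n$ is large. Set
$$R=e^{\sqrt{\ln n\ln\ln n}},\quad \eta=\frac1{7\ln R},\quad \kappa=(1+\eta)^3,\quad L=10\ln n,\quad \lambda=\frac{T}{\sqrt{k\ell}},\quad \theta=\frac{8T}{n\ell}.$$
Then $\kappa\le1+1/\ln R$ and $\ell\ge\max\{2k,100\ln n\}$.

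### A.1 Preliminaries

For a node $v$, let $G_v$ be the Gram matrix of the rows below it, and let $C_v$ be the Gram matrix of its sketch. If $v$ is internal, let $M_v$ be the sum of $C_w$ over its children $w$. Thus $C_v$ keeps the top $\ell$ eigenvalues of $M_v$. Define
$$\Delta_v=M_v-C_v,\qquad D_v=G_v-C_v .$$
The matrix $D_v$ is the sum of $\Delta_w\succeq0$ over the internal nodes $w$ in the subtree of $v$. In particular, $C_v\preceq M_v\preceq G_v$.

For $M\succeq0$, let $\|M\|_{(k)}$ be the sum of its $k$ largest eigenvalues. This quantity is monotone and subadditive, and $\|QMQ\|_{(k)}\le\|M\|_{(k)}$ when $0\preceq Q\preceq I$. Put $x_v=\|D_v\|_{(k)}$.

It suffices to show that $x_{\rm root}\le\epsilon T$, which gives (1). Indeed, if $\hat P$ and $P^*$ are the top-$k$ projections of $SA$ and $A$, then (1) implies
$$\|A\hat P\|_F^2\ge\|SA\hat P\|_F^2\ge\|SAP^*\|_F^2\ge\|AP^*\|_F^2-\epsilon T .$$
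Here $\hat P$ may be taken inside the row-space of $SA$, so SCW does at least as well.

We use two known concentration bounds.

**Fact A.1** ([10]). *Consider a finite list of symmetric $d\times d$ matrices with mean zero and norms at most $c$, whose mean square has norm at most $\sigma^2$. Let $Z$ be the sum of $r$ of them, sampled without replacement. For $0<z\le2r\sigma^2/c$,*
$$\Pr[\|Z\|_2>z]\le2d\,e^{-z^2/(4r\sigma^2)}.$$

**Fact A.2** ([16]). *Let $0\preceq Z_t\preceq\rho I$ be an adapted sequence of $d\times d$ matrices, and let $0<\eta\le1$. With probability at least $1-de^{-L}$, for all $t$,*
$$\sum_{j\le t}Z_j\preceq(1+\eta)\sum_{j\le t}\mathbb E_{j-1}Z_j+\frac{\rho L}{\eta}I .$$

Fact A.2 is the maximal inequality for the supermartingale $\operatorname{tr}\exp\big(\rho^{-1}\sum_{j\le t}(\eta Z_j-(e^\eta-1)\mathbb E_{j-1}Z_j)\big)$ of [16, Section 2], combined with $e^\eta-1\le\eta+\eta^2$.

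We first show that any single truncation discards little.

**Lemma A.3.** *With probability at least $1-n^{-3}$, every internal node $v$ satisfies $\|\Delta_v\|_2\le\theta|v|$.*

*Proof.* Let $y_i=(I-P^*)a_i$. The sum of $\min\{1,\|y_i\|^2/(\theta|v|)\}$ over the rows below $v$ has mean at most $\ell/8$. By the Chernoff bound for sampling without replacement, it exceeds $\ell/4$ with probability at most $e^{-\ell/24}\le n^{-4}$.

Suppose it does not exceed $\ell/4$. Then at most $\ell/4$ of these rows have $\|y_i\|^2>\theta|v|$. Restrict $G_v$ to the subspace orthogonal to those rows and to the range of $P^*$. This subspace has codimension at most $3\ell/4$, and the restriction has trace at most $\theta|v|\ell/4$. By interlacing, the $(\ell+1)$st eigenvalue of $G_v$ is at most $\theta|v|$. The same holds for $M_v\preceq G_v$. A union bound over the fewer than $n$ internal nodes finishes the proof. □

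### A.2 Row Classification

The next lemma says that unseen rows resemble seen ones, once a small set is excluded. The reweighting in its proof is a regularized form of an idea of Cohen et al. [5]. Related separations of heavy and light rows appear in [12, 14].

**Lemma A.4.** *For every $1\le t<n$ there is a set $H_t\subseteq[n]$ with*
$$\frac{|H_t|}{n}\le\frac{36L\,(k+T/\lambda)}{\eta^2\min\{t,n-t\}}$$
*such that a uniformly random $t$-subset $J\subseteq[n]$ satisfies, with probability at least $1-4n^{-9}$,*
$$\frac1{n-t}\sum_{i\notin J\cup H_t}a_ia_i^T\preceq\frac{1+\eta}{t}\sum_{i\in J}a_ia_i^T+\frac\lambda nI . \tag{2}$$

We call the rows in $H_t$ *heavy* at time $t$, and the others *light*.

*Proof.* Let $\tau=\eta^2\min\{t,n-t\}/(36Ln)$. For $w\in(0,1]^n$, write $Z=\lambda I+\sum_iw_ia_ia_i^T$. Choose $w$ to minimize $\ln\det Z-\tau\sum_i\ln w_i$. A minimizer exists because the objective diverges when any $w_i$ tends to zero.

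The optimality conditions give $w_ia_i^TZ^{-1}a_i\le\tau$, with equality when $w_i<1$. Let $H_t=\{i:w_i<1\}$. Denoting the singular values of $A$ by $\sigma_j$, we have
$$\tau|H_t|\le\operatorname{tr}(I-\lambda Z^{-1})\le\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}\le k+\frac T\lambda .$$

The matrices $X_i=w_iZ^{-1/2}a_ia_i^TZ^{-1/2}$ have norms at most $\tau$, and their sum is at most $I$. Apply Fact A.1 to their centered versions, with $c=\tau$, $\sigma^2=\tau/n$ and $z=\eta r/(3n)$. Do this once for $J$ and once for its complement. Except with probability $4de^{-L}$,
$$\frac n{n-t}\sum_{i\notin J}w_ia_ia_i^T+\lambda I\preceq\Big(1+\frac\eta3\Big)Z,\qquad \frac nt\sum_{i\in J}w_ia_ia_i^T+\lambda I\succeq\Big(1-\frac\eta3\Big)Z .$$
Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, these imply (2). □

### A.3 Losses Along a Chain

A *chain* is a sequence of nodes $v_0,\dots,v_r$, each a child of the next. Fix a chain with $|v_r|\le s$, and let $\rho=\theta s/\eta$.

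List the leaves of $v_r$ in a fixed order in which the leaves of each $v_i$ form a prefix. Their rows $b_1,b_2,\dots$ are a random sequence drawn from $A$ without replacement. For $|v_0|\le t\le|v_r|$, let $v(t)$ be the last node of the chain with $|v(t)|\le t$. Define
$$N_t=C_{v(t)}+\sum_{|v(t)|<j\le t}b_jb_j^T,\qquad Q_t=\rho(N_t+\rho I)^{-1},$$
and, for $t>|v_0|$,
$$Y_t=\frac{Q_{t-1}b_tb_t^TQ_{t-1}}{1+b_t^TQ_{t-1}b_t/\rho}.$$
The matrices $N_t$ and $Q_t$ are determined by $b_1,\dots,b_t$. We use $Q_t$ as a potential, in the spirit of the barrier method [3].

**Lemma A.5.** *We have $0\preceq Y_t\preceq\rho I$. On the event of Lemma A.3, for every $j\le r$,*
$$\sum_{i=1}^j\Delta_{v_i}\preceq(1+\eta)\Big(\rho I+\sum_{|v_0|<t\le|v_j|}Y_t\Big).$$

*Proof.* By the Sherman–Morrison formula,
$$\rho^2(N_{t-1}+b_tb_t^T+\rho I)^{-1}=\rho Q_{t-1}-Y_t . \tag{3}$$
This proves the first assertion. If $t$ is not the size of a chain node, the left side of (3) equals $\rho Q_t$.

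Suppose $t=|v_i|$. The other children $w$ of $v_i$ satisfy $C_w\preceq G_w$, so $M_{v_i}\preceq N_{t-1}+b_tb_t^T$. Hence $\rho^2(M_{v_i}+\rho I)^{-1}\succeq\rho Q_{t-1}-Y_t$. Deleting an eigenvalue $\delta\le\eta\rho$ of $M_{v_i}$ raises the corresponding eigenvalue of this matrix by $\rho\delta/(\rho+\delta)\ge\delta/(1+\eta)$. Therefore
$$\rho Q_t\succeq\rho Q_{t-1}-Y_t+\frac{\Delta_{v_i}}{1+\eta}.$$
Sum over $t$ and use $0\preceq Q_t\preceq I$. □

**Lemma A.6.** *There is a random variable $\beta\ge0$ with $\mathbb E\beta=O\big(\frac snT\sqrt{k/\ell}\,\ln^5n\big)$ for which the following holds. On the event of Lemma A.3, and outside a further event of probability at most $n^{-7}$, every $j\le r$ satisfies*
$$\Big\|\sum_{i=1}^j\Delta_{v_i}\Big\|_{(k)}\le\beta+\kappa\sum_{t=|v_0|}^{|v_j|-1}\frac{x_{v(t)}}{|v(t)|}.$$

*Proof.* Let $\nu$ count the times $t$ for which $b_{t+1}$ is heavy at time $t$. Each such row contributes at most $\rho$ to $\|\sum Y_t\|_{(k)}$, since $Y_{t+1}$ has rank at most one. The row $b_{t+1}$ is uniformly distributed, so
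$$\mathbb E\nu\le\sum_t|H_t|/n=O(\sqrt{k\ell}\,\ln^4n).$$

Let $Z_{t+1}=Y_{t+1}$ if $b_{t+1}$ is light at time $t$, and let $Z_{t+1}=0$ otherwise. Except with probability $n^{-7}$, the conclusion of Fact A.2 holds for this sequence, and (2) holds for every prefix. The first $t$ rows have Gram matrix $N_t+D_{v(t)}$, so
$$\mathbb E_tZ_{t+1}\preceq Q_t\Big(\frac{1+\eta}t\big(N_t+D_{v(t)}\big)+\frac\lambda nI\Big)Q_t .$$
As $Q_tN_tQ_t\preceq\frac\rho4I$, this gives
$$\|\mathbb E_tZ_{t+1}\|_{(k)}\le\frac{1+\eta}t\Big(x_{v(t)}+\frac{k\rho}4\Big)+\frac{k\lambda}n .$$

Combine this with Fact A.2, Lemma A.5 and $t\ge|v(t)|$. We obtain the claimed inequality with
$$\beta=O\big(\rho\nu+k\rho L/\eta+k\lambda s/n\big).$$
The bound on $\mathbb E\beta$ follows from $\rho=O(sT\ln n/(n\ell))$ and the choice of $\lambda$. □

### A.4 Putting Everything Together

A node $v$ has *level* $j$ if $R^{j-1}<|v|\le R^j$. Leaves have level $0$. Call an internal node a *joint* unless exactly one of its children has the same level as it does.

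From each joint, extend a chain upwards through non-joints of the same level for as long as possible. Every internal non-joint lies on exactly one of these chains. Let $\mathcal E$ be the event that Lemma A.3 holds and that Lemma A.6 holds for all these chains, with $s=R^j$ at level $j$. Then $\Pr[\mathcal E]\ge0.999$.

Write $\bar x_v=\mathbb E[x_v\mathbf 1_{\mathcal E}]$. Let $f_j$ be the maximum of $\bar x_v/|v|$ over nodes of level at most $j$, so that $f_0=0$.

**Lemma A.7.** *$f_j\le10\ln R\cdot(f_{j-1}+\gamma)$, where $\gamma=O(R^2\ln^5n)\cdot\frac Tn\sqrt{k/\ell}$.*

*Proof.* Let $s=R^j$ and fix a node $v$ of level $j$. Its subtree contains fewer than $R$ level-$j$ nodes with no level-$j$ child, since these have disjoint leaf sets. It therefore contains fewer than $2R$ joints of level $j$.

Split $D_v$ into three parts:

- the matrices $D_w$ of the maximal descendants $w$ of lower level;
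- the discards at the level-$j$ joints;
- the discards along the level-$j$ chains, stopping at $v$.

Let $g(t)$ be the maximum of $\bar x_w/|w|$ over level-$j$ nodes with $|w|\le t$, or zero if there are none. Lemmas A.3 and A.6, together with $s<R|v|$, give
$$\bar x_v\le(f_{j-1}+\gamma)|v|+\kappa\sum_{\text{chains}}\ \sum_t g(|v(t)|). \tag{4}$$

Each term of the double sum corresponds to a leaf that enters a chain at some node $v_{i+1}$, and it equals $g(|v_i|)$. A leaf occurs at most once, because $v_{i+1}$ is its lowest ancestor of level $j$. Order the leaves of $v$ depth first, visiting level-$j$ children before the others. If the leaf has position $p$, then all leaves of $v_i$ precede it, so $|v_i|\le p-1$. The double sum is thus at most $\sum_{t<|v|}g(t)$.

Put $\phi=f_{j-1}+\gamma$ and $\alpha(t)=\frac1t\sum_{t'=0}^{t-1}g(t')$. Both $g$ and $\alpha$ are nondecreasing, so (4) yields $g(t)\le\phi+\kappa\alpha(t)$. Consequently,
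$$\alpha(t+1)\le\Big(1+\frac{\kappa-1}{t+1}\Big)\alpha(t)+\frac\phi{t+1}.$$
We have $\alpha(t_0)=0$ for $t_0=\lfloor s/R\rfloor+1$, and $\sum_{t_0<t\le s}1/t\le\ln R$. Hence $\alpha(t)\le R^{\kappa-1}\phi\ln R\le e\phi\ln R$ for $t\le s$. The lemma follows. □

The root has level $\lceil\ln n/\ln R\rceil$. By the choice of $R$, we have $(10\ln R)^{\lceil\ln n/\ln R\rceil}=R^{O(1)}$. Iterating Lemma A.7 gives
$$\bar x_{\rm root}\le R^{O(1)}\,T\sqrt{k/\ell}.$$
For a large enough constant $C$, this is at most $\epsilon T/200$. Markov's inequality and the bound on $\Pr[\mathcal E]$ complete the proof of Theorem 2.1. □

## B Proof of Theorem 2.2

We build a distribution of rows and a tree that fails when its leaves are sampled independently from that distribution. A fixed matrix is extracted at the end.

The matrices $G_v,C_v,D_v$ keep their meaning, and all other parameters are new. Set
$$K=\ell^3,\qquad k=\lfloor(\ln K)^{1/9}\rfloor,\qquad \xi=K^{-30}.$$
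Throughout, $\ell$ is sufficiently large.

### B.1 Preliminaries

The rows lie in $\mathbb R^k\oplus\mathbb R^\ell$. We call $\mathbb R^k$ the *core*. Of the other $\ell$ coordinate axes, $\ell-k+1$ are *strong* and $k-1$ are *weak*. Let $F$ be the diagonal matrix with entries $100$ on the strong axes and $2$ on the weak axes. A sketch that keeps every strong axis has room for only $k-1$ core directions.

A *source* is a finitely supported distribution of rows $a$, each lying in the core or on one of the other axes, such that
$$\mathbb E\,aa^T=\Sigma\oplus F,\qquad \Sigma\preceq KI .$$
In particular, $\mathbb E\|a\|^2\le K^2$. By the tie-breaking assumption, each $C_v$ consists of a core block and a diagonal part.

For a tree $\tau$ with $|\tau|$ leaves sampled from the source, let $C_\tau$ and $D_\tau$ be the matrices at its root. Its *yield* is $\mathbb EC_\tau/|\tau|$ and its *loss* is $\mathbb ED_\tau/|\tau|$. Both are positive semidefinite, and they sum to $\Sigma\oplus F$. A single leaf has zero loss.

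A *feed* is a convex combination of at most $K$ trees. Its yield and loss are the corresponding combinations.

The construction has fewer than $K$ steps. Each step either changes the source or builds new trees. We maintain a *scale* $s$ that bounds all squared row norms and the sizes of all trees built so far. Each step multiplies $s$ by $K^{O(1)}$. Each step will also raise the largest loss on a strong axis by at most $K^{-9}$, so all such losses stay below $1$.

The initial source has $\Sigma=0$ and scale $K$, and it gives the zero row probability $1/2$. The next lemma adds covariance through rows so rare and large that the existing trees retain it.

**Lemma B.1** (adding rows). *Let $W\succeq0$ and $\Sigma+W\preceq KI$. In one step we can replace $\Sigma$ by $\Sigma+W$, while the loss of every tree with at most $s$ leaves changes by at most $\xi$ in Frobenius norm.*

*Proof.* Let $p=\xi/(3sK^2)$. Move probability $p$ from the zero row to new rows of squared norm $\operatorname{tr}W/p$. These point along the eigenvectors of $W$, with probabilities proportional to the eigenvalues. The total probability moved in all steps is less than $1/2$.

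Couple the two sources by replacing new rows with zero. For a tree with $t\le s$ leaves, let $Z$ count the new rows, and let $U$ be the total squared norm of the other rows. If $Z=0$, the two runs agree. In the old run, we always have $\operatorname{tr}D_\tau\le U$.

In the new run with $Z=1$, we also have $\operatorname{tr}D_\tau\le U$. This is because the top eigenvalue never decreases on the way from the new row to the root. For $Z\ge2$, we use $\operatorname{tr}D_\tau\le U+Z\operatorname{tr}W/p$.

Now $\mathbb E[U\mathbf 1_{Z\ge1}]\le t^2pK^2$ and $\mathbb E[Z\mathbf 1_{Z\ge2}]\le t^2p^2$. The loss therefore changes by at most $3tpK^2\le\xi$. □

A *batch of weight $b$* from the feed $\sum_iw_i\tau_i$ consists of $\lfloor w_ib/|\tau_i|\rfloor$ disjoint copies of each $\tau_i$. It has between $b-Ks$ and $b$ leaves.

**Lemma B.2** (batches). *Let $b\ge sK^{100}$. With probability at least $1-\xi$, the sum of the matrices $C_\tau$ in a batch, divided by $b$, is within $\xi$ of the yield of the feed in Frobenius norm.*

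*Proof.* The bias from rounding is at most $sK^3/b\le\xi/2$. A tree with $t$ leaves satisfies
$$\mathbb E\|C_\tau\|_F^2\le\mathbb E(\operatorname{tr}G_\tau)^2\le t^2K^4+tsK^2 . \tag{5}$$
For $t\le s$, this is at most $2tsK^4$. By independence, the normalized sum has variance at most $2sK^4/b$. Apply Chebyshev's inequality. □

We record a consequence of (5) and the Cauchy–Schwarz inequality.

**Observation B.3.** *Let $|\tau|\ge s$. Suppose that with probability at least $1-p$, the matrix $C_\tau/|\tau|$ is within $\delta$ of a fixed matrix of norm at most $K^2$. Then the yield of $\tau$ is within $\delta+3K^2\sqrt p$ of that matrix. All norms here are Frobenius norms.*

### B.2 Steering the Discarded Direction

The main lemma moves the missing core direction along a prescribed curve. The motion is a discrete form of dynamical low rank approximation [15], with the losses of smaller trees serving as controls.

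**Lemma B.4** (steering). *Suppose $\Lambda\ge100$, $\Lambda I\preceq\Sigma\preceq k\Lambda I$, and $\Lambda k^{-4}\le\lambda\le\Lambda$. Let $e,u$ be unit core vectors. Assume that we have the following.*

1. *Controls: finitely many feeds, each combining at most two trees, with core losses $\Gamma\preceq\frac\Lambda{16}I$. For all orthonormal core vectors $q,g$, one of them satisfies $g^T\Gamma q\ge\lambda$.*
2. *A starter: a tree whose core yield $X_0$ satisfies $\|X_0e\|\le K^{-5}$ and $y^TX_0y\ge m_0:=\max\{80,\Lambda/k\}$ for all unit $y\perp e$.*
3. *A route: a curve from $e$ to $u$ on the unit sphere, of length at most $2k$, whose points $q$ satisfy $\|(I-qq^T)\Sigma q\|\le\lambda/2$.*

*Then in one step we can build a tree whose core yield is within $K^{-10}$, in Frobenius norm, of a matrix $X$ with*
$$Xu=0,\qquad \tfrac78\Lambda(I-uu^T)\preceq X\preceq\Sigma . \tag{6}$$
*The core block at its root is singular with probability at least $1-K^{-26}$.*

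*Proof.* We first design an exact trajectory, and then build a tree that follows it.

**The trajectory.** Let $h=K^{-3}$ and $r=\lceil8k^6/h\rceil$. Choose points $q_0=e,q_1,\dots,q_r=u$ on the route such that
$$\|q_{i+1}-q_i\|\le\frac h{4k^5}\le\frac{h\lambda}{4k\Lambda}.$$
Define $m_{i+1}=(m_i+0.9h\Lambda)/(1+h)$. This sequence increases towards $0.9\Lambda$, and $m_r\ge\frac78\Lambda$.

We construct matrices $0\preceq X_i\preceq\Sigma$ such that $y^TX_iy\ge m_i$ for unit $y\perp q_i$, and $X_iq_i=0$ for $i\ge1$.

Given $X_i$, write $q=q_{i+1}$ and $\Pi=I-qq^T$. Then $\|X_iq\|\le K^{-5}+h\lambda/4\le h\lambda/2$. Hence the vector
$$f=\Pi(\Sigma q+X_iq/h)$$
has norm at most $\lambda$.

By assumption 1 and the separation theorem, the convex hull of the vectors $\Pi\Gamma q$ contains the ball of radius $\lambda$ in $q^\perp$. By Carathéodory's theorem, some mixture of at most $k$ controls has a core loss $\Gamma_i$ with $\Pi\Gamma_iq=f$. Call this mixture feed $i$, and set
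$$M_i=X_i+h(\Sigma-\Gamma_i),\qquad X_{i+1}=\frac{\Pi M_i\Pi}{1+h}.$$

The choice of $\Gamma_i$ gives $\Pi M_iq=0$. Thus $q$ is an eigenvector of $M_i\succeq0$, with eigenvalue at most $2hk\Lambda$. It follows that $X_{i+1}\preceq M_i/(1+h)\preceq\Sigma$. A unit vector $y\perp q$ satisfies $|y^Tq_i|\le h$, so
$$y^TM_iy\ge m_i(1-h^2)-2hK^{-5}+\tfrac{15}{16}h\Lambda\ge m_i+0.9h\Lambda .$$
This completes the induction, and $X=X_r$ satisfies (6).

**The tree.** Let $b_i=(1+h)^isK^{103}$. The children of a node $v_1$ are the trees in a starter batch of weight $b_0$ and in a batch of weight $hb_0$ from feed $0$. For $1\le i<r$, the children of $v_{i+1}$ are $v_i$ and the trees in a batch of weight $hb_i$ from feed $i$. The root is $v_r$. It has $(1-O(K^{-99}))b_r$ leaves, and $b_r\le e^{9k^6}b_0\le sK^{104}$.

With probability at least $1-(r+1)\xi\ge1-K^{-26}$, every batch satisfies Lemma B.2. Assume that this happens. Let $\hat X_i$ be the core block of $C_{v_i}/b_i$. For $i=0$, use the sum over the starter batch in place of $C_{v_i}$. Put $\delta_i=\|\hat X_i-X_i\|_F$, so that $\delta_0\le\xi$.

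We show by induction that $\delta_i\le K^{-29}$ and that no $v_i$ discards a strong axis. Consider the matrix merged at $v_{i+1}$, divided by $b_i$.

- Its strong entries are at least $98$, and its weak entries are at most $3$.
- Its core block $\hat M_i$ is within $\delta_i+h\xi$ of $M_i$. So one core eigenvalue is at most $3hk\Lambda\le1$, and the others are at least $m_0-1\ge79$.

The truncation therefore keeps exactly the strong axes and the top $k-1$ core directions.

Let $\psi$ be the continuous function that vanishes up to $3hk\Lambda$, equals the identity from $m_0-1$ on, and is linear in between. Then
$$\hat X_{i+1}=\frac{\psi(\hat M_i)}{1+h},\qquad X_{i+1}=\frac{\psi(M_i)}{1+h}.$$
Since $m_0\ge\Lambda/k$, the Lipschitz constant of $\psi$ is $1+O(hk^2)$. It has the same Lipschitz constant on symmetric matrices in Frobenius norm, as one sees by expanding a difference in the eigenbases of the two matrices. Hence
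$$\delta_{i+1}\le(1+O(hk^2))(\delta_i+h\xi).$$
This gives $\delta_{i+1}\le e^{O(k^8)}\xi\le K^{-29}$, because $k^8=o(\ln K)$. The induction is complete.

The core block at the root is thus singular. Its normalized strong entries are within $2\xi$ of weighted averages of the corresponding entries of the input yields. Observation B.3 gives the claim about the core yield. It also shows that the largest strong-axis loss rises by at most $K^{-10}$. □

Say that the construction has *reached $\Lambda$* if $\Sigma=\Lambda I$ and, for every unit core vector $u$, we have a tree $\tau_u$ satisfying the conclusion of Lemma B.4. The size bound in that lemma is uniform in $u$, so building all these trees takes one step. There are only finitely many distinct trees among them.

### B.3 Initialization

**Lemma B.5.** *The construction reaches $101$ in $O(k^2)$ steps.*

*Proof.* A *star* over a tree $\tau$ is a new root whose children form a batch of copies of $\tau$, of weight $sK^{100}$.

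We first build controls. Let $E_1,\dots,E_{2k^2}$ list the matrices $\pm\frac12(e_ae_b^T+e_be_a^T)$ for $a,b\in[k]$. Using Lemma B.1, add the matrices
$$\frac{I+E_1}{4k^2},\quad\frac{I-E_1}{4k^2},\quad\frac{I+E_2}{4k^2},\quad\frac{I-E_2}{4k^2},\quad\dots$$
to $\Sigma$ in this order. Their sum is $I$. After the $j$th addition, let $\Sigma_j$ be the core covariance, and build a star $\sigma_j$ over a single leaf.

Since $\Sigma_j\preceq I$, on the event of Lemma B.2 this star keeps the $\ell$ strong and weak axes and discards the entire core. By Observation B.3 and Lemma B.1, its core loss is within $O(K^{-13})$ of $\Sigma_j$ for the rest of the construction.

For orthonormal $q,g$, we have $g^T\Sigma_{2i-1}q=g^TE_iq/(4k^2)$. The matrix $\frac12(gq^T+qg^T)$ has Frobenius norm $1/\sqrt2$, so some $i$ satisfies $g^TE_iq\ge1/(\sqrt2k)$. For large $k$, the trees $\sigma_j$ are therefore controls with $\Lambda=101$ and $\lambda=101k^{-4}$.

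Next we build a starter. The last $\sigma_j$ has core yield $O(K^{-13})$. Add $\mathrm{diag}(50,100,\dots,100)$ to $\Sigma$, and build a star over that tree. Then add $50e_1e_1^T$, and build a star over the new tree.

At each of these two stars, on the event of Lemma B.2, the normalized merged core is within $O(K^{-13})$ of $\mathrm{diag}(50,100,\dots,100)$. The eigenvalue near $50$ is discarded, and the strong axes are kept. This truncation has Lipschitz constant at most $3$, by the argument used for $\psi$ above. So each star has core yield within $O(K^{-13})$ of $100(I-e_1e_1^T)$.

Now $\Sigma=101I$. Apply Lemma B.4 with the last star as the starter, and with a great-circle route from $e_1$ to each $u$. □

### B.4 Amplifying the Loss

**Lemma B.6.** *If the construction has reached $\Lambda$, where $100\le\Lambda\le K/k$, then it reaches $\Lambda'=\frac{k+63}{64}\Lambda$ in four more steps.*

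*Proof.* Set $\lambda=\Lambda/64$. By (6), the core loss of $\tau_u$ is within $K^{-10}$ of $\Lambda uu^T+V$, where $0\preceq V\preceq\frac\Lambda8I$.

Consider the feeds that give weight $1/20$ to some $\tau_u$ and weight $19/20$ to a single leaf. Their core losses $\Gamma$ are at most $\frac\Lambda{16}I$. For orthonormal $q,g$, the choice $u=(q+g)/\sqrt2$ gives
$$g^T\Gamma q\ge\frac1{20}\Big(\frac\Lambda2-\frac\Lambda8\Big)-K^{-9}\ge\lambda .$$
Both bounds survive two applications of Lemma B.1. We use these feeds as the controls in both applications of Lemma B.4 below.

*Climbing.* Add $\lambda\,\mathrm{diag}(0,1,\dots,k-1)$ to $\Sigma$. The diagonal of $\Sigma$ now rises from $\Lambda$ to $\Lambda'$ in increments of $\lambda$. The added matrix annihilates $e_1$, so $\tau_{e_1}$ is a starter with $e=e_1$.

Take the route $e_1\to e_2\to\dots\to e_k$ along quarter circles. Its length is less than $2k$. At the point $q=e_a\cos\varphi+e_{a+1}\sin\varphi$, we have
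$$\|(I-qq^T)\Sigma q\|=\lambda|\sin\varphi\cos\varphi|\le\lambda/2 .$$
Lemma B.4 gives a tree $\tau^*$ that misses $e_k$, the heaviest core direction.

*Leveling.* Add $\Lambda'I-\Sigma$ to $\Sigma$. This matrix is positive semidefinite and annihilates $e_k$. Since $\frac78\Lambda-1\ge\max\{80,\Lambda'/k\}$, the tree $\tau^*$ is a starter for the parameter $\Lambda'$, with $e=e_k$. We also have $\lambda\ge\Lambda'k^{-4}$.

The core covariance is now $\Lambda'I$, so every great-circle arc is a valid route. Apply Lemma B.4 with $\Lambda'$ in place of $\Lambda$, once for each $u$. □

### B.5 Putting Everything Together

Apply Lemma B.5, and then repeat Lemma B.6 until $K/k<\Lambda\le K$. The number of steps is
$$O\Big(k^2+\frac{\ln K}{\ln k}\Big)=O\Big(\frac{\ln K}{\ln\ln K}\Big).$$
Each step multiplies the scale by $K^{O(1)}$. The final tree $\tau_{e_1}$ therefore has $n\le\exp(O(\ln^2\ell/\ln\ln\ell))$ leaves.

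With probability $1-o(1)$ over its rows, both of the following hold:

- the core block at the root is singular, by Lemma B.4;
- the Gram matrix of all the rows, divided by $n$, is within $\xi$ of $\Lambda I\oplus F$, by Lemma B.2 applied to single leaves at the preceding scale.

Conditioned on the multiset of rows, their placement on the leaves is uniform. The second event depends only on that multiset. Hence some fixed matrix $A$ satisfies the second property, and satisfies the first with probability at least $0.99$ over a uniformly random placement.

For such a placement, a unit core vector $q$ is orthogonal to the row-space of $SA$. Thus $\mathrm{SCW}(S,A)\,q=0$, and
$$\|A-\mathrm{SCW}(S,A)\|_F^2\ge\|Aq\|^2\ge n(K/k-1).$$
Projecting on the core shows that $\|A-A_k\|_F^2\le101\ell n$. This quantity is positive because $A$ has rank $k+\ell$. Since $K=\ell^3$ and $k\le\ln\ell$, the ratio of the two errors is at least $\ell$. This proves Theorem 2.2. □
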